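# Optimal Rates of Kernel Mean Estimation for Functions of Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a weighted sample estimates the kernel mean embedding of a random variable $X$. We determine how well its image under a map $f$ estimates the embedding of $f(X)$. For Matérn kernels of orders $s_1$ on $\mathbb R^d$ and $s_2$ on $\mathbb R^{d'}$, and $f$ of Hölder smoothness $\alpha$, the input error is raised to the power
$$\theta=\min\Big\{1,\ \frac{\alpha}{s_1},\ \frac{\alpha\tau}{s_1},\ \frac{\tau}{s_1-1/2}\Big\},\qquad \tau=s_2-\frac{d'}2 .$$
The bound holds for every compactly supported distribution and sample, with no condition on the rank of $f$. It improves the exponent in the finite sample theorem of Simon-Gabriel, Ścibior, Tolstikhin and Schölkopf (2016), and removes that theorem's logarithmic factor and density assumptions. A refinement for rapidly growing weights, together with lower bounds, gives the optimal polynomial rate for every choice of parameters. For weights of bounded total mass, the upper and lower bounds agree up to constants. We also obtain rates for functions of several independent variables.

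## 1 Introduction

Many computations with random variables are carried out on weighted samples. If $\{(x_i,w_i)\}_{i=1}^n$ stands for $X$, then $\{(f(x_i),w_i)\}_{i=1}^n$ is the natural stand-in for $f(X)$. Kernel mean embeddings (KMEs) measure the quality of both representations (Smola et al., 2007; Schölkopf et al., 2015). A sample is often optimised before $f$ is known, so one needs to know how much of its accuracy survives the application of $f$.

Simon-Gabriel et al. (2016) proved that consistency survives, and gave a convergence rate for Matérn kernels. They asked whether the dependence of their rate on the smoothness of $f$ and on the dimensions comes from the problem or from the proof.

We answer this question by finding the optimal rate. The loss caused by limited smoothness of $f$ is unavoidable. Their logarithmic factor can be removed, and their loss from the output kernel can be reduced. The output dimension affects the rate only through the regularity $\tau$ of that kernel.

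The rest of this section fixes notation and reviews earlier guarantees. Section 2 presents a deterministic inequality, the resulting rates, and the lower bounds. Section 3 treats several arguments, and Section 4 concludes. Complete proofs are in the appendices.

### 1.1 Background on kernel mean embeddings

Let $X\sim P$ take values in $\mathbb R^d$, let $\hat P=\sum_{i=1}^n w_i\delta_{x_i}$ with real weights, and let $f:\mathbb R^d\to\mathbb R^{d'}$. Given kernels $k_x$ and $k_z$ on the two spaces, put
$$\mu_X=\int k_x(x,\cdot)\,dP(x),\qquad \mu_{f(X)}=\int k_z(f(x),\cdot)\,dP(x).$$
The estimators $\hat\mu_X$ and $\hat\mu_{f(X)}$ are obtained by replacing $P$ with $\hat P$.

We take $k_x$ and $k_z$ to be Matérn kernels of arbitrary real orders $s=s_1>d/2$ and $s_2>d'/2$. The kernel of order $r$ has Fourier transform $(1+|\xi|^2)^{-r}$, and its reproducing kernel Hilbert space is the Sobolev space $H^r$ (Wendland, 2005). For a finite signed measure $\nu$, write $\nu(F)=\int F\,d\nu$ and
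$$\|\nu\|_{-r}=\Big(\int|\mathscr F\nu(\xi)|^2(1+|\xi|^2)^{-r}d\xi\Big)^{1/2}=\sup_{\|F\|_{H^r}\le1}|\nu(F)|,$$
where $\mathscr F$ is the unitary Fourier transform. Let $\nu=\hat P-P$, and let $f_*\nu$ be its image under $f$. Up to fixed normalising constants, the input error $\|\hat\mu_X-\mu_X\|$ equals $\|\nu\|_{-s}$, and the output error $\|\hat\mu_{f(X)}-\mu_{f(X)}\|$ equals $\|f_*\nu\|_{-s_2}$.

For $\alpha>0$, let $q$ be the largest integer strictly below $\alpha$, and set
$$\|f\|_\alpha=\max_{k\le q}\|\nabla^kf\|_\infty+\sup_{x\ne y}\frac{|\nabla^qf(x)-\nabla^qf(y)|}{|x-y|^{\alpha-q}}.$$
In the single case $\alpha=s\notin\mathbb N$, we add $\|f\|_{H^s}$ to this norm. Our measures are compactly supported, so $f$ may be multiplied by a cutoff. For integer $\alpha$, any map with locally bounded derivatives up to order $\alpha$ is therefore admissible. This is how we read "$\alpha$ times differentiable" below.

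### 1.2 Reduced set methods and known guarantees

Reduced set methods, kernel quadrature and kernel thinning (Dwivedi and Mackey, 2021) produce dependent points, and some of them produce negative weights. We assume only that, for some $b>0$ and $a\ge0$,
$$\mathbb E\|\hat\mu_X-\mu_X\|^2=O(n^{-2b}),\qquad \mathbb E\Big(\sum_i|w_i|\Big)^2=O(n^{2a}).\tag{1}$$

Theorem 2 of Simon-Gabriel et al. (2016) assumes the first condition in (1), a common compact support, and the following.

- The weights satisfy $\sum_iw_i^2=O(n^{-2c})$ almost surely, with $0<c\le1/2$. This implies the second condition in (1) with $a=1/2-c$.
- The numbers $\alpha$, $s_1$ and $s_2/2$ are positive integers, and $s_2>d'$.
- (*Density assumption.*) Both $P$ and the average law of the $x_i$ have densities bounded uniformly in $n$, with respect to a distribution that has full support and a bounded density.

Provided the rate tends to zero, the conclusion is
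$$\mathbb E\|\hat\mu_{f(X)}-\mu_{f(X)}\|^2=O\big((\log n)^{d'}n^{-2(\theta_0b-a(1-\theta_0))}\big),\qquad \theta_0=\min\Big\{1,\frac\alpha s,\frac{s_2}{2s}\Big\}.\tag{2}$$

The closest other results concern misspecified quadrature. Kanagawa et al. (2016, Theorem 2; 2020, Corollary 7) obtain the error $O(n^{-br/s+a(1-r/s)})$ for an integrand with $r\le s$ bounded, uniformly continuous and square integrable derivatives. One can apply this to $g\circ f$ for $g\in H^{s_2}$, using the Sobolev embedding. This route replaces $\theta_0$ by at best
$$\theta_1=\min\{1,\alpha/s,\tau/s\},\qquad \tau=s_2-d'/2.$$

### 1.3 Illustration with two simple maps

Two informal examples explain our exponent. Appendix C makes them rigorous. Put $\beta=\alpha\min(1,\tau)$, and let $\nu$ have total variation of order one.

First let $f(x)=(x_1,0,\dots,0)$, and let $\nu$ oscillate across a slab of width $\rho$ around a level set of $f$. The input error is of order $\rho^{s-1/2}$. The map sends the slab into a ball of radius $\rho$, and the output error is of order $\rho^\tau$.

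Next let $f$ oscillate with period $\rho$ and amplitude $\rho^\alpha$, and let $\nu$ oscillate in phase with it throughout a cube. Now the errors are of orders $\rho^s$ and $\rho^\beta$, up to a logarithm if $\tau=1$.

We show that no map is worse than these two, whatever its critical points and however many preimages it has. The exponent is therefore
$$\theta=\min\Big\{1,\ \frac\beta s,\ \frac{\tau}{s-1/2}\Big\}.\tag{3}$$
The table compares the three exponents for smooth $f$.

| $(d,d',s_1,s_2)$ | $\theta_0$ | $\theta_1$ | $\theta$ |
|---|---|---|---|
| $(2,1,3,2)$ | $1/3$ | $1/2$ | $3/5$ |
| $(3,3,4,4)$ | $1/2$ | $5/8$ | $5/7$ |
| $(3,3,2,2)$, Laplace kernels | not covered | $1/4$ | $1/3$ |

### 1.4 Other related work

A bound with exponent one amounts to boundedness of the composition operator $g\mapsto g\circ f$; see Colbrook et al. (2026) for such operators on kernel spaces. Some instances with $\theta=1$ follow from the theory of superposition operators. For example, if $s>3/2$, then $g\circ f\in H^s(\mathbb R)$ whenever $f,g\in H^s(\mathbb R)$ and $g(0)=0$ (Bourdaud, 1991, for integer $s$; Bourdaud et al., 2010). Our concern is the exact loss when no such boundedness is available.

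We borrow from that theory the idea of working on intervals of monotonicity of the inner function. Our telescoping decomposition is in the tradition of Meyer (1981) and Alinhac (1986). Lemma 6 combines a van der Corput type sublevel argument (see Carbery et al., 1999) with a use of Rolle's theorem found in Ghisi and Gobbino (2013).

## 2 Main results

Throughout, $P$ and $\hat P$ are supported in a fixed compact set $K$, and $\|f\|_\alpha\le C_f$. Define $\theta$ by (3). Put $\zeta=1$ if both $\tau=1$ and $\theta=\alpha/s$, and $\zeta=0$ otherwise.

### 2.1 Quantitative consistency

**Theorem 1.** *Let $\varepsilon=\|\hat\mu_X-\mu_X\|$ and $W=1+\sum_i|w_i|$. There is a constant $C$, depending only on $d,d',s_1,s_2,\alpha,K,C_f$, such that for every $\delta\in(0,1]$,*
$$\|\hat\mu_{f(X)}-\mu_{f(X)}\|\le C\,\delta^\theta\big(\log(e/\delta)\big)^{\zeta/2}\,(W+\varepsilon/\delta).$$

When $\zeta=0$, the choice $\delta=\min(1,\varepsilon/W)$ bounds the output error by a constant times $\varepsilon^\theta W^{1-\theta}$. Consistency is thus preserved even for unbounded weights, as long as this product tends to zero.

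The theorem extends at once to translation invariant kernels whose spectral densities are bounded below (for $k_x$) and above (for $k_z$) by multiples of the Matérn ones. A Gaussian $k_z$, for instance, allows any $\tau$ and gives $\theta=\min(1,\alpha/s)$.

*Proof outline.* Polar coordinates reduce the problem to scalar $f$ and test functions $g\in H^{\tau+1/2}(\mathbb R)$. We split $g$ into dyadic frequency bands. After composition with $f$, each band has a local frequency determined by the derivatives of $f$. A level set estimate shows that the composition can be both large and rapidly oscillating only on a small set. This produces the denominator $s-1/2$. At each point the local frequencies grow geometrically, which lets us sum the bands without a logarithmic loss. The full proof is in Appendix A.

### 2.2 Finite sample guarantees

Theorem 1 makes no use of the number of points. When the weights are large and the input error is very small, $n$ points are too few to realise the examples of Section 1.3, and a better rate can hold. To describe it, define for $0\le u\le v$
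$$M(v,u)=\min\Big\{a,\ -b+\Big(s-\frac d2\Big)v+\frac12\min\{1,\,u+(d-1)v\}\Big\},$$
and put
$$\gamma=\min\Big\{\min_{v\ge0}\big[\beta v-M(v,v)\big],\ \min_{0\le u\le v}\big[\tau\big(v+(\alpha-1)u\big)-M(v,u)\big]\Big\}.\tag{4}$$
Both objectives are convex, piecewise linear, and tend to infinity with $v$, so the minima are attained. Informally, $n^{M(v,u)}$ is the largest mass that (1) allows to oscillate at scale $n^{-v}$ near $n^u$ parallel hyperplanes.

**Theorem 2.** *Assume (1). The following bounds hold uniformly over $\|f\|_\alpha\le C_f$.*

*(a) For all $a\ge0$ and $b>0$,*
$$\mathbb E\|\hat\mu_{f(X)}-\mu_{f(X)}\|^2=O\big((\log n)^\zeta\,n^{-2(\theta b-a(1-\theta))}\big).$$

*(b) If $b\le s/d$, then also*
$$\mathbb E\|\hat\mu_{f(X)}-\mu_{f(X)}\|^2=O\big((\log n)^4\,n^{-2\gamma}\big).$$

Let us compare this with (2). Under the hypotheses of (2) we have $\tau>s_2/2\ge1$. Hence $\zeta=0$ and
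$$\theta=\min\Big\{1,\ \frac{\alpha}{s_1},\ \frac{2s_2-d'}{2s_1-1}\Big\}.$$
Part (a) therefore removes the logarithm in every case covered by (2). It improves the power of $n$ whenever $s_2/2<\min(\alpha,s_1)$, and it improves on $\theta_1$ whenever $\tau<\min(\alpha,s_1)$.

Part (b) can give a further polynomial gain. For $d=1$, $s=2$, $\alpha=1$, $\tau>1$, $b=2$ and $a=1/4$, one has $\theta b-a(1-\theta)=7/8$ and $\gamma=11/12$. The condition $b\le s/d$ is automatic when $P$ has a bounded density (Remark 8).

*Proof.* For (a), apply Theorem 1 with $\delta=n^{-a-b}$, square, and take expectations. Part (b) is proved in Appendix B. ∎

### 2.3 Lower bounds

**Theorem 3.** *Let $a\ge0$, $0<b\le s/d$ and $K=[0,1]^d$. There are a distribution $P$ with a smooth density and, for all large $n$, random weighted samples and maps $f_n$ with the following properties. Each $x_i$ has a density on $K$ bounded by $4$. The bounds $\max_i|w_i|=O(n^{a-1})$ and $\|\hat\mu_X-\mu_X\|=O(n^{-b})$ hold surely. Moreover, $\sup_n\|f_n\|_\alpha<\infty$ and*
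$$\mathbb E\|\hat\mu_{f_n(X)}-\mu_{f_n(X)}\|^2\ge C^{-1}n^{-2\gamma}.\tag{5}$$
*In addition:*

*(i) If $a+b\le s/d$, then $\gamma=\theta b-a(1-\theta)$, and (5) can be achieved with an extra factor $(\log n)^\zeta$.*

*(ii) If the right side of (5) is multiplied by $(\log n)^{-6}$, the map can be chosen independent of $n$.*

These samples satisfy the density assumption with a Gaussian reference distribution. They also satisfy $\sum_iw_i^2=O(n^{-2c})$ with $c=1/2-a$. So the additional hypotheses behind (2) do not permit a faster rate.

By (i), Theorem 2(a) is optimal up to constants when $a+b\le s/d$, including its exceptional logarithm. Under the density assumption, this range contains every case with $a=0$. In the remaining range, Theorem 2(b) has the optimal power of $n$.

*Proof outline.* We start from a randomly shifted lattice rule and add high order finite differences along parallel hyperplanes. The input kernel barely detects them. We choose $f_n$ to send all of them to the same place, where they add up. The details are in Appendix C.

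## 3 Functions of Multiple Arguments

Let $X$ and $Y$ be independent, with weighted samples $\{(x_i,w_i)\}$ and $\{(y_j,w'_j)\}$. Schölkopf et al. (2015) proposed the estimator
$$\hat\mu_{f(X,Y)}=\sum_{i,j}w_iw_j'\,k_z(f(x_i,y_j),\cdot).$$
Simon-Gabriel et al. (2016) proved its consistency but obtained no rate, since their finite sample theorem does not cover product kernels. Theorem 1 is uniform in $f$, so we can treat one argument at a time.

**Corollary 4.** *Suppose that both distributions and both samples lie in fixed compact sets, and that $\sum_i|w_i|$ and $\sum_j|w_j'|$ are bounded. Suppose also that $\|f(\cdot,y)\|_\alpha$ and $\|f(x,\cdot)\|_\alpha$ are uniformly bounded, and that $\tau\ne1$. Let $\theta_X,\theta_Y$ be the exponents (3) for the two Matérn input kernels. Then*
$$\|\hat\mu_{f(X,Y)}-\mu_{f(X,Y)}\|\le C\big(\|\hat\mu_X-\mu_X\|^{\theta_X}+\|\hat\mu_Y-\mu_Y\|^{\theta_Y}\big).$$

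*Proof.* Write
$$\hat P_X\otimes\hat P_Y-P_X\otimes P_Y=(\hat P_X-P_X)\otimes\hat P_Y+P_X\otimes(\hat P_Y-P_Y).$$
The image of the first term has norm at most $\sum_j|w'_j|\,\|f(\cdot,y_j)_*(\hat P_X-P_X)\|_{-s_2}$. The image of the second has norm at most $\int\|f(x,\cdot)_*(\hat P_Y-P_Y)\|_{-s_2}\,dP_X(x)$. Apply Theorem 1 to each norm. ∎

The same argument works for any fixed number of independent arguments, and the exponents do not deteriorate with that number. For dependent arguments, Section 2 applies to a sample representing the joint distribution.

## 4 Conclusion and future work

For Matérn kernels, we have determined the worst-case polynomial rate at which a function transmits the error of a KME estimator. The result covers all kernel orders, all dimensions and all positive Hölder exponents.

Two questions remain. When $a+b>s/d$, our upper and lower bounds on the squared error can differ by a factor $(\log n)^4$. Also, our lower bounds allow negative weights, so methods restricted to nonnegative weights may admit faster rates.

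## A Detailed Proof of Theorem 1

### A.1 Notation and preliminaries

The symbol $\lesssim$ hides constants depending only on the parameters listed in Theorem 1, and on $r,a,b$ where these occur. Fix an integer $m>\max\{s,\alpha,\tau+1/2\}$. If $\alpha>1$, require also $m>\alpha/(2\alpha-2)$. Put
$$\Delta_hF=F(\cdot+h)-F,\qquad \psi(t)=\min(1,t)^m,\qquad \kappa(r)=\max\{r-\tfrac12,\ r/\alpha\}.$$
Let $\iota=1$ if $\tau=1$, and $\iota=0$ otherwise.

**Lemma 5.** *We have $\|f_*\nu\|_{-s_2}\lesssim\sup_{e,g}|\nu(g\circ(e\cdot f))|$. Here $e$ ranges over unit vectors of $\mathbb R^{d'}$, and $g$ over the unit ball of $H^{\tau+1/2}(\mathbb R)$.*

*Proof.* In polar coordinates, $\|f_*\nu\|_{-s_2}^2$ is a constant multiple of
$$\int_{S^{d'-1}}\int_{\mathbb R}\big|\mathscr F[(e\cdot f)_*\nu](t)\big|^2\,|t|^{d'-1}(1+t^2)^{-s_2}\,dt\,de.$$
The weight is at most $(1+t^2)^{-\tau-1/2}$. Conclude by duality. ∎

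In Appendices A and B we may therefore assume that $f$ is real valued, and bound $\nu(g\circ f)$ for $\|g\|_{H^{\tau+1/2}}\le1$. After multiplication by a cutoff, $f$ is supported in a fixed ball. In particular, $\|f\|_{H^s}\lesssim1$ if $\alpha=s$.

Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$ and $\chi=1$ on $K$. Let $\Omega$ be an open ball containing the closed $m$-neighbourhood of its support.

**Smoothing $f$.** Let $\Phi$ be a smooth radial function, equal to $1$ on $|\xi|\le1$ and to $0$ on $|\xi|\ge2$. Let $S_\lambda$ be the Fourier multiplier with symbol $\Phi(\xi/\lambda)$, in any dimension. Put $f_l=S_{2^{l/\alpha}}f$ for $l\ge0$, and $D_l=f_l-f_{l-1}$ for $l\ge1$.

The convolution kernel of $S_1$ is a Schwartz function with integral one and vanishing higher moments. Taylor's formula therefore gives
$$\|\nabla^k(f-f_l)\|_\infty\lesssim2^{-l+lk/\alpha}\quad(0\le k<\alpha),\qquad \|\nabla^kf_l\|_\infty\lesssim2^{-l+lk/\alpha}\quad(\alpha\le k\le m).\tag{6}$$

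**Decomposing $g$.** Put $g_0=S_1g$ and $g_j=(S_{2^j}-S_{2^{j-1}})g$ for $j\ge1$. Define
$$t_j=2^{j/2}\|g_j\|_2,\qquad T_l=\sum_{j\le l}2^{j-l}t_j.$$
Plancherel's theorem, Cauchy–Schwarz and Young's inequality give, respectively,
$$\sum_j(2^{j\tau}t_j)^2\lesssim1,\qquad T_l\lesssim2^{-l\beta/\alpha}(l+1)^{\iota/2},\qquad \sum_l(2^{l\tau}T_l)^2\lesssim1\ \text{ if }\tau<1.\tag{7}$$

**Local maxima.** If $G\in L^2(\mathbb R^p)$ has spectrum in $|\xi|\le2\lambda$, put
$$G^*(x)=\max_{k\le m+1}\ \sup_{|y-x|\le R_0/\lambda}\lambda^{-k}|\nabla^kG(y)|.$$
Here $R_0\ge m$ is a constant chosen in Lemma 7. For any fixed $R_0$,
$$\|G^*\|_2\lesssim\|G\|_2,\qquad \|G^*\|_\infty\lesssim\|G\|_\infty\lesssim\lambda^{p/2}\|G\|_2.\tag{8}$$
To see the first bound, rescale to $\lambda=1$, apply the Sobolev embedding on the ball $B(x,R_0)$, and integrate its square in $x$. The other bounds are Bernstein's inequalities.

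We use $\lambda=2^j$ for $g_j$, and $\lambda=2^{l/\alpha}$ for $D_l$. Thus $g_j^*\lesssim t_j$ and $D_l^*\lesssim2^{-l}$. The numbers $\epsilon_l=2^l\|1_\Omega D_l^*\|_2$ satisfy
$$\epsilon_l\lesssim1,\qquad\text{and}\qquad \sum_l\epsilon_l^2\lesssim\|f\|^2_{H^s}\lesssim1\ \text{ if }\alpha=s.\tag{9}$$
The second statement follows from (8) and Plancherel's theorem.

**Decomposing the composition.** Define
$$U_{jj}=\chi\cdot(g_j\circ f_j),\qquad U_{jl}=\chi\cdot(g_j\circ f_l-g_j\circ f_{l-1})\quad(l>j).$$
Then $\|U_{jl}\|_\infty\lesssim2^{j-l}t_j$, so the sums
$$F_{J,J'}=\sum_{j\le J}\ \sum_{j\le l\le J'}U_{jl},\qquad 0\le J\le J'\le\infty,$$
converge absolutely and uniformly. By telescoping, $F_{\infty,\infty}=\chi\cdot(g\circ f)$.

### A.2 A level set estimate

**Lemma 6.** *Let $r>1/2$ and $\lambda\ge1$, and let $k$ be an integer with $1\le k<\alpha$. For every interval $I$ of length $1/\lambda$,*
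$$\int_{\Omega\cap f^{-1}(I)}(\lambda|\nabla^kf|)^{2r/k}\,dx\lesssim\lambda^{2\kappa(r)}.$$

*Proof.* There are finitely many directions $e$ such that $|\nabla^kf|\lesssim\sum_e|\partial_e^kf|$, because a homogeneous polynomial of degree $k$ is determined by its values on a suitable finite set. By Fubini's theorem, it suffices to treat a function $f$ of one variable on an open interval of bounded length.

Let $O$ range over the components of $\{f^{(k)}\ne0\}$ in that interval. Put
$$\varrho_O=\sup_O|f^{(k)}|^{1/(\alpha-k)},\qquad w=(\lambda|f^{(k)}|)^{1/k}.$$

*Step 1: we show that $\sum_O\varrho_O\lesssim1$.* Order any finite family of components. Split it into consecutive groups of $q+2$, leaving at most $q+1$ over. Each leftover component contributes $O(1)$.

The convex hull $E$ of a group contains at least $q+1$ zeros of $f^{(k)}$. By Rolle's theorem, each of $f^{(k)},\dots,f^{(q)}$ vanishes somewhere in $E$. Hölder continuity gives $|f^{(q)}|\lesssim|E|^{\alpha-q}$ on $E$, and repeated integration gives $|f^{(k)}|\lesssim|E|^{\alpha-k}$. The group thus contributes $O(|E|)$. The hulls are disjoint, which proves the claim.

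*Step 2: we show that $|\{x\in O\cap f^{-1}(I):w(x)>t\}|\lesssim1/t$.* By Rolle's theorem, $f$ takes each value at most $k$ times on $O$. Up to finitely many points, $O\cap f^{-1}(I)$ is therefore a union of at most $2k+1$ intervals. Fix one of them, and let $\ell$ be the measure of its intersection with $\{w>t\}$. We may assume $\ell>0$.

We use the following observation. Suppose that $G'$ has constant sign on an interval, and that $|G'|\ge A$ on a subset of measure at least $\ell$. Then $|G|\ge A\ell/6$ on a subinterval of length at least $\ell/3$. Indeed, cut the subset at two points into three parts of equal measure. The monotone function $G$ changes by at least $A\ell/3$ between these points. Hence $|G|\ge A\ell/6$ either everywhere to the left of both or everywhere to the right of both.

Fix $z\in I$, and apply the observation successively to the derivatives of $f-z$ of orders $k-1,\dots,0$, starting with $A=t^k/\lambda$. At some point of our interval we obtain $|f-z|\gtrsim t^k\ell^k/\lambda$. Since $|f-z|\le1/\lambda$ there, $\ell\lesssim1/t$.

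*Step 3: summation.* By Step 2 and $r>1/2$,
$$\int_{O\cap f^{-1}(I)}w^{2r}\lesssim\int_0^{\sup_Ow}t^{2r-2}\,dt\lesssim(\lambda\varrho_O^{\alpha-k})^{(2r-1)/k}.$$
By Step 1, the components with $\varrho_O\ge\lambda^{-1/\alpha}$ contribute in total at most a constant times
$$\sup_{\lambda^{-1/\alpha}\le\varrho\le C}\varrho^{-1}(\lambda\varrho^{\alpha-k})^{(2r-1)/k}\lesssim\lambda^{2r/\alpha}+\lambda^{(2r-1)/k}.$$
Here we used that a power of $\varrho$ is maximal at an endpoint. On all other components $w\le\lambda^{1/\alpha}$, so together they contribute $O(\lambda^{2r/\alpha})$. ∎

### A.3 Local frequencies

Define
$$N_j(x)=2^{j/\alpha}+\sum_{1\le k<\alpha}\big(2^j|\nabla^kf(x)|\big)^{1/k},\qquad A_j=1_\Omega\cdot(g_j^*\circ f),\qquad B_l=1_\Omega\,T_l\,2^lD_l^*.$$
Then $N_j\ge1$ and $N_{j+1}\ge2^{1/\alpha}N_j$. For $r>1/2$,
$$\|A_j\|_\infty\lesssim t_j,\qquad \|B_l\|_\infty\lesssim T_l,\qquad \|B_l\|_2=T_l\epsilon_l,\qquad \|A_jN_j^r\|_2\lesssim2^{j\kappa(r)}t_j.\tag{10}$$

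Only the last bound needs proof. Partition $\mathbb R$ into intervals $I$ of length $2^{-j}$. Lemma 6 gives
$$\|A_jN_j^r\|_2^2\lesssim2^{2j\kappa(r)}\sum_I\sup_I(g_j^*)^2.$$
The local maximum of $g_j$ defined with radius $R_0+1$ is at least $\sup_Ig_j^*$ at every point of $I$. By (8), the last sum is therefore $\lesssim2^j\|g_j\|_2^2=t_j^2$.

**Lemma 7.** *For all $x,h\in\mathbb R^d$ and $J\le J'\le\infty$, we have $|\Delta_h^mF_{J,J'}(x)|\lesssim\sum_{i=0}^mE_h(x+ih)$, where*
$$E_h=\sum_{j\le J}A_j\,\psi(|h|N_j)+\sum_{1\le l\le J'}B_l\,\psi(|h|2^{l/\alpha}).$$

*Proof.* Fix $j\le l$, and put $\Lambda(x)=\max\{N_j(x),2^{l/\alpha}\}$. Let $|y-x|\le m/\Lambda(x)$. We have $2^j\le\Lambda(x)^\alpha$, and $2^j|\nabla^kf(x)|\le\Lambda(x)^k$ for $1\le k<\alpha$. Taylor's formula at $x$ then gives
$$|f(y)-f(x)|\lesssim2^{-j},\qquad 2^j|\nabla^kf(y)|\lesssim\Lambda(x)^k\quad(1\le k<\alpha).$$

Let $\tilde f=f_j$ if $l=j$. Otherwise, let $\tilde f$ be any convex combination of $f_{l-1}$ and $f_l$. By (6),
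$$|\tilde f(y)-f(x)|\le R_02^{-j},\qquad 2^j|\nabla^k\tilde f(y)|\lesssim\Lambda(x)^k\quad(1\le k\le m).$$
We choose $R_0$ large enough for the first inequality to hold.

By the chain rule, a derivative of order $k$ of $g_j^{(i)}\circ\tilde f$ is a sum of terms $g_j^{(i+p)}(\tilde f)\,\nabla^{k_1}\tilde f\cdots\nabla^{k_p}\tilde f$ with $k_1+\dots+k_p=k$. Hence
$$|\nabla^k(g_j^{(i)}\circ\tilde f)(y)|\lesssim2^{ij}g_j^*(f(x))\,\Lambda(x)^k\qquad(i=0,1;\ 0\le k\le m).$$
For $l>j$ we have $U_{jl}=\chi D_l\int_0^1g_j'(f_{l-1}+tD_l)\,dt$. Also, $\chi$ vanishes near $y$ if $x\notin\Omega$. Leibniz's rule now gives
$$|\nabla^kU_{jl}(y)|\lesssim V_{jl}(x)\Lambda(x)^k\quad(0\le k\le m),\qquad V_{jj}=A_j,\quad V_{jl}=2^jD_l^*A_j\ \ (l>j).\tag{11}$$

Consider the nodes $x,x+h,\dots,x+mh$. If $|h|\Lambda\le1$ at one of them, use (11) centred at that node, with $k=m$, along the whole segment. Otherwise, use (11) with $k=0$ at each node. In both cases,
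$$|\Delta_h^mU_{jl}(x)|\lesssim\sum_{i=0}^m\big[V_{jl}\,\psi(|h|\Lambda)\big](x+ih).$$

For $l=j$, the bracket equals $A_j\psi(|h|N_j)$. For $l>j$, the bounds $D_l^*\lesssim2^{-l}$ and $A_j\lesssim t_j1_\Omega$ show that it is
$$\lesssim2^{j-l}A_j\,\psi(|h|N_j)+2^{j-l}t_j\,1_\Omega\,2^lD_l^*\,\psi(|h|2^{l/\alpha}).$$
Sum over the pairs $(j,l)$, summing first over $l$ in the first term and first over $j$ in the second. ∎

### A.4 Proof of Theorem 1

**Step 1: The Sobolev norm of a truncated sum.** For numbers $c_j\ge0$ and $\lambda_j>0$ with $\lambda_{j+1}\ge2^{1/\alpha}\lambda_j$, we claim that
$$\int_{\mathbb R^d}\Big(\sum_jc_j\psi(|h|\lambda_j)\Big)^2\frac{dh}{|h|^{d+2s}}\lesssim\sum_jc_j^2\lambda_j^{2s}.\tag{12}$$
Put $\omega(t)=t^{-s}\psi(t)=\min(t^{-s},t^{m-s})$. Geometric growth gives $\sum_j\omega(t\lambda_j)\lesssim1$ uniformly in $t$. By Cauchy–Schwarz, the integrand is $\lesssim|h|^{-d}\sum_jc_j^2\lambda_j^{2s}\omega(|h|\lambda_j)$. Since $\int_0^\infty\omega(t)\,dt/t<\infty$, (12) follows.

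By Plancherel's theorem, $\int\|\Delta_h^mF\|_2^2|h|^{-d-2s}dh$ is a positive multiple of $\int|\xi|^{2s}|\mathscr FF|^2d\xi$. For $F$ supported in $\Omega$ it also controls $\|F\|_2^2$, because $\|\Delta_h^mF\|_2\ge\|F\|_2$ when $|h|>\operatorname{diam}\Omega$.

Now apply Lemma 7, then (12) at each point $x$, and finally (10). For finite $J\le J'$ this gives
$$\|F_{J,J'}\|_{H^s}^2\lesssim\sum_{j\le J}2^{2j\kappa}t_j^2+\sum_{1\le l\le J'}2^{2ls/\alpha}T_l^2\epsilon_l^2,\qquad\kappa=\kappa(s).\tag{13}$$

**Step 2: Choosing the truncation.** Take
$$J=\lceil\kappa^{-1}\log_2(1/\delta)\rceil,\qquad J'=\lceil(\alpha/s)\log_2(1/\delta)\rceil.$$
Then $J\le J'$, since $\kappa\ge s/\alpha$. Put
$$\mathcal E=\delta+\delta^{\tau/\kappa}+\delta^{\beta/s}(\log(e/\delta))^{\iota/2}.$$
The bound on $\|U_{jl}\|_\infty$ and (7) give
$$\|F_{\infty,\infty}-F_{J,J'}\|_\infty\lesssim\sum_{j>J}t_j+T_{J'}\lesssim\mathcal E.$$

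The first sum in (13) is $\lesssim1+2^{2J(\kappa-\tau)}\lesssim(\mathcal E/\delta)^2$. For the second sum, (7) and (9) give the following bounds.

- If $\tau<1$, it is $\lesssim1+2^{2J'(s/\alpha-\tau)}$.
- If $\tau\ge1$ and $\alpha>s$, it is $\lesssim1$.
- If $\tau\ge1$ and $\alpha<s$, it is $\lesssim2^{2J'(s/\alpha-1)}(J'+1)^\iota$.
- If $\tau\ge1$ and $\alpha=s$, it is $\lesssim(J'+1)^\iota\sum_l\epsilon_l^2\lesssim(J'+1)^\iota$.

Each of these is $\lesssim(\mathcal E/\delta)^2$. Thus $\|F_{J,J'}\|_{H^s}\lesssim\mathcal E/\delta$.

**Step 3: Conclusion.** Since $\chi=1$ on $K$,
$$|\nu(g\circ f)|\le\|\nu\|_{TV}\|F_{\infty,\infty}-F_{J,J'}\|_\infty+\|\nu\|_{-s}\|F_{J,J'}\|_{H^s}\lesssim\mathcal E\,(W+\varepsilon/\delta).$$
We have $\tau/\kappa=\min\{\tau/(s-1/2),\alpha\tau/s\}$ and $\beta\le\alpha\tau$. So the smallest power of $\delta$ in $\mathcal E$ is $\theta$. The logarithm occurs only if $\tau=1$, and it is absorbed unless $\alpha/s=\theta$. Hence $\mathcal E\lesssim\delta^\theta(\log(e/\delta))^{\zeta/2}$, and Lemma 5 finishes the proof. ∎

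## B Detailed Proof of Theorem 2(b)

Let $n\ge2$, and put $Z=1+n^{-a}\|\nu\|_{TV}+n^b\|\nu\|_{-s}$. By (1), $\mathbb EZ^2=O(1)$. By Lemma 5, it suffices to prove the deterministic bound
$$|\nu(F)|\lesssim Z(\log n)^2n^{-\gamma},\qquad F=F_{\infty,\infty}.$$

**Step 1: Using the number of points.** Fix a smooth $\Psi$ supported in $|\xi|\le2$. For $\lambda\ge1$, let $\nu_\lambda$ be the function with Fourier transform $\Psi(\xi/\lambda)\mathscr F\nu(\xi)$. We claim that
$$\|\nu_\lambda\|_2\lesssim Zn^{-b}\lambda^s,\qquad\|\nu_\lambda\|_1\lesssim Z\min\{n^a,\ n^{1/2-b}\lambda^{s-d/2}\}.\tag{14}$$
Plancherel's theorem gives the first bound. Young's inequality gives $\|\nu_\lambda\|_1\lesssim Zn^a$.

For the remaining bound, let $\eta$ be a smooth probability density supported in $B(0,1/4)$, and let $\eta_\lambda=\lambda^d\eta(\lambda\,\cdot)$. The transform $\mathscr F\eta$ has no zero in $|\xi|\le3$, so $\Psi/\mathscr F\eta$ is smooth and compactly supported. Hence $\|\nu_\lambda\|_1\lesssim\|\eta_\lambda*\nu\|_1$. Moreover, $\|\eta_\lambda*\nu\|_2\lesssim Zn^{-b}\lambda^s$.

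If $\lambda^d\le n$, apply Cauchy–Schwarz on the bounded support of $\eta_\lambda*\nu$. If $\lambda^d>n$, apply it on $\bigcup_iB(x_i,1/\lambda)$, which has volume $\lesssim n\lambda^{-d}$. Outside this union, $|\eta_\lambda*\nu|=\eta_\lambda*P$, whose integral is at most
$$1\le n^{s/d-b}\le n^{1/2-b}\lambda^{s-d/2}.$$
This proves (14).

Write $\lambda=n^v$, and let $0\le u\le v$. By (14) and the definition of $M$, every function $G$ satisfies
$$\|G\|_\infty\lesssim A,\quad\|G\|_2\lesssim A\,n^{(u-v)/2}\qquad\Longrightarrow\qquad\int|\nu_\lambda G|\lesssim ZA\,n^{M(v,u)}.\tag{15}$$
These hypotheses are invariant under translations of $G$.

**Step 2: Passing to differences.** The function $\Phi(\xi)-\Phi(2\xi)$ is supported in $1/2\le|\xi|\le2$. On that annulus, $\sum_{p=1}^d|e^{\mathrm i\xi_p}-1|^{2m}>0$. We can therefore write
$$\Phi(\xi)-\Phi(2\xi)=\sum_{p=1}^d\Psi_p(-\xi)(e^{\mathrm i\xi_p}-1)^m$$
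with smooth $\Psi_p$ supported in the annulus. Since $S_\lambda F\to F$ uniformly,
$$\nu(F)=\int(S_1\nu)F+\sum_{k\ge1}\sum_{p=1}^d\int\nu_{k,p}\,\Delta^m_{2^{-k}e_p}F.$$
Here $e_p$ is the $p$th basis vector, and $\nu_{k,p}$ is $\nu_\lambda$ for $\Psi=\Psi_p$ and $\lambda=2^k$.

The first term is $\lesssim Zn^{-b}$ by (14). This is at most $Zn^{-\gamma}$, since $v=0$ in (4) shows that $\gamma\le b$.

**Step 3: Bounding one scale.** Fix $k$, and write $2^k=n^v$. Apply Lemma 7 with $J=J'=\infty$ and $|h|=2^{-k}$. We split the terms of $E_h$ into three groups.

*First group.* It contains all terms involving $B_l$, and those involving $A_j$ with $j\ge\alpha k$. If $\alpha\le1$, it contains the remaining terms too; in that case $N_j=2^{j/\alpha}$. By (7), (10) and $m>\beta$, the sum of the group is $\lesssim(k+1)2^{-\beta k}1_\Omega$. By (15) with $u=v$, it contributes
$$\lesssim Z(k+1)\,n^{-\beta v+M(v,v)}.$$

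*Second group.* Here $\alpha>1$ and $k\le j<\alpha k$. Define $u\in[0,v]$ by $2^j=n^{v+(\alpha-1)u}$. Take $r=\alpha/(2\alpha-2)\in(1/2,m)$, for which $\kappa(r)=1/(2\alpha-2)$. Since $\psi(t)\le t^r$, (10) gives
$$\|A_j\psi(2^{-k}N_j)\|_2\lesssim2^{-j\tau}2^{-kr+j\kappa(r)}=2^{-j\tau}n^{(u-v)/2}.$$
The supremum norm is $\lesssim2^{-j\tau}$. By (15), each of these $O(k)$ terms contributes
$$\lesssim Z\,n^{-\tau(v+(\alpha-1)u)+M(v,u)}.$$

*Third group.* Here $\alpha>1$ and $j<k$. We have $N_j\lesssim2^j$ and $\kappa(m)=m-1/2$. By (10), the $j$th term has supremum norm $\lesssim2^{-j\tau+(j-k)m}$ and $L^2$ norm $\lesssim2^{-j(\tau+1/2)+(j-k)m}$. As $m>\tau+1/2$, the corresponding norms of the sum are $\lesssim2^{-k\tau}$ and $\lesssim2^{-k\tau-k/2}$. By (15) with $u=0$, the group contributes
$$\lesssim Z\,n^{-\tau v+M(v,0)}.$$

**Step 4: Summing the scales.** By (4), scale $k$ contributes $\lesssim Z(k+1)n^{-\gamma}$. Since $M\le a$, it also contributes $\lesssim Z(k+1)n^a2^{-k\min(\beta,\tau)}$. Use the first bound for $k\le C\log n$ and the second for larger $k$. If $C$ is large enough, the total is $\lesssim Z(\log n)^2n^{-\gamma}$. ∎

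## C Detailed Proof of Theorem 3

Fix $0\le u\le v$, and let $V$ be uniform on $[0,1]^d$. In this appendix $f$ again takes values in $\mathbb R^{d'}$.

**Step 1: An accurate rule.** Let $P$ have a smooth density $p$ with compact support in $(0,1)^d$. Put $N=\lfloor(n/2)^{1/d}\rfloor$. Let $P_0$ give weight $N^{-d}p(x)$ to each point $x=(i+V)/N$ with $i\in\{0,\dots,N-1\}^d$.

For $F\in H^s$, let $c_k$ be the Fourier coefficients of $pF$ on the unit torus. By Cauchy–Schwarz and $2s>d$,
$$|P_0(F)-P(F)|\le\sum_{k\ne0}|c_{Nk}|\lesssim N^{-s}\|F\|_{H^s}.$$
Hence $\|P_0-P\|_{-s}\lesssim n^{-s/d}\le n^{-b}$.

**Step 2: A perturbation.** Put $L=2^{\lceil u\log_2n\rceil}$ and $R=2^{\lceil v\log_2n\rceil}$, so that $L\le R$. Consider the grid
$$\Big(\frac{i_1+V_1/4}{L},\frac{i_2+V_2}{R},\dots,\frac{i_d+V_d}{R}\Big),\qquad0\le i_1<L,\quad0\le i_2,\dots,i_d<R.$$
Let $\Gamma$ be a uniformly chosen subset of cardinality $\min\{LR^{d-1},\lfloor n/(2m+2)\rfloor\}$. With $h=e_1/(4mR)$ and $A=n^{M(v,u)}$, define a signed measure on $K$ by
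$$\sigma(F)=\frac A{|\Gamma|}\sum_{x\in\Gamma}\Delta_h^mF(x).$$

The set $R\Gamma$ is $1$-separated. The Matérn Gram matrix of such a set has bounded row sums, hence bounded operator norm. Therefore $\sum_{x\in\Gamma}|G(Rx)|^2\lesssim\|G\|_{H^s}^2$ for all $G\in H^s$.

Apply this to $G=\Delta^m_{e_1/(4m)}[F(\cdot/R)]$. Since $\min(1,|\xi|)^{2m}(1+|\xi|^2)^s\lesssim|\xi|^{2s}$, rescaling gives
$$\sum_{x\in\Gamma}|\Delta_h^mF(x)|^2\lesssim R^{d-2s}\|F\|_{H^s}^2.$$
We have $|\Gamma|\gtrsim n^{\min\{1,u+(d-1)v\}}$. By Cauchy–Schwarz and the definition of $M$,
$$\|\sigma\|_{-s}\lesssim A|\Gamma|^{-1/2}R^{d/2-s}\lesssim n^{-b}.\tag{16}$$
This bound persists if some terms $x\in\Gamma$ are omitted from the sum defining $\sigma$.

**Step 3: The sample.** Let $\hat P=P_0\pm\sigma$, with an independent fair sign. Split each of the $(m+1)|\Gamma|$ atoms of $\sigma$ into $\lfloor n/(2(m+1)|\Gamma|)\rfloor$ copies of equal weight. Together with $P_0$, this uses at most $n$ points. Add uniform points of weight zero to reach $n$, and permute all points at random.

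All weights are $O(n^{a-1})$, and $\|\hat P-P\|_{-s}\lesssim n^{-b}$. A uniformly chosen point of $\Gamma$ has density at most $4$, and a uniformly chosen lattice point of Step 1 is uniform on $K$. So every $x_i$ has density at most $4$.

For every deterministic $f$, averaging over the sign gives
$$\mathbb E\|f_*(\hat P-P)\|_{-s_2}^2\ge\mathbb E\|f_*\sigma\|_{-s_2}^2.$$

**Step 4: The maps.** For $\phi\in C_c^\infty((-1/4,3/4))$, put
$$f_n(x)=\chi(x)L^{-\alpha}\sum_{i=0}^{L-1}\phi(Lx_1-i)\,e_1\in\mathbb R^{d'},$$
where $x_1$ denotes the first coordinate of $x$. Derivatives of order $k$ are $O(L^{k-\alpha})$, so interpolation gives $\|f_n\|_\alpha\lesssim1$.

For all $x\in\Gamma$ and $0\le i\le m$,
$$f_n(x+ih)=z_ie_1,\qquad z_i=L^{-\alpha}\phi\Big(\frac{V_1}4+\frac{iL}{4mR}\Big),$$
and the argument of $\phi$ lies in $[0,1/2]$. Consequently,
$$(f_n)_*\sigma=A\sum_{i=0}^m(-1)^{m-i}\binom mi\delta_{z_ie_1}.$$

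*The first minimum in (4).* Take $u=v$, and $\phi(t)=t^m$ on $[0,1/2]$. The image measure has total mass zero and total variation $O(A)$. It is supported in $|z|\le L^{-\alpha}$, and its first moment is $AL^{-\alpha}m!(4m)^{-m}e_1$.

By Taylor's formula, its Fourier transform has modulus $\gtrsim AL^{-\alpha}|\xi_1|$ on $|\xi|\le c_0L^\alpha$, for a small constant $c_0>0$. Hence
$$\|(f_n)_*\sigma\|^2_{-s_2}\gtrsim A^2L^{-2\alpha}\int_{|\xi|\le c_0L^\alpha}\frac{\xi_1^2\,d\xi}{(1+|\xi|^2)^{s_2}}\gtrsim n^{-2(\beta v-M(v,v))}(1+\log L)^\iota.\tag{17}$$

*The second minimum in (4).* Take $\phi(t)=t$ on $[0,1/2]$. The $z_i$ form an arithmetic progression with step $\rho=L^{1-\alpha}/(4mR)\le1$. The modulus of the Fourier transform is then a constant multiple of $A|e^{\mathrm i\rho\xi_1}-1|^m$. Integration over $[1/\rho,2/\rho]^{d'}$ gives
$$\|(f_n)_*\sigma\|^2_{-s_2}\gtrsim A^2\rho^{2\tau}\gtrsim n^{-2(\tau(v+(\alpha-1)u)-M(v,u))}.$$

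Choosing a minimiser of (4) proves (5).

**Step 5: Proof of (i).** Suppose that $a+b\le s/d$. We evaluate (4) at three points.

- In the first minimum, $v=0$ gives the value $b$.
- In the first minimum, $v=(a+b)/s$ satisfies $dv\le1$. Thus $M(v,v)=a$, and the value is $(\beta/s)(a+b)-a$.
- In the second minimum, take $u=0$ and $v=(a+b)/(s-1/2)$. Since $s>d/2$, we have $(d-1)v\le1$. Thus $M(v,0)=a$, and the value is $\tau(a+b)/(s-1/2)-a$.

The smallest of these values is $\theta b-a(1-\theta)$, so $\gamma\le\theta b-a(1-\theta)$. The reverse inequality follows by comparing (5) with Theorem 2(a).

If $\zeta=1$, the second choice attains the minimum and has $\log L\gtrsim\log n$. Then (17) supplies the extra logarithm.

**Step 6: Proof of (ii).** If the chosen minimiser has $u=0$, then $L=1$ and $f_n$ is already independent of $n$. Suppose that $u>0$.

Choose disjoint intervals $I_k\subset(0,1)$ of lengths $k^{-3}/2$, for $k\ge1$. Let $\mathcal I_k$ be the set of integers $i$ with $2^{-k}[i-1/4,i+3/4]\subset I_k$. Put
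$$f(x)=\chi(x)\sum_{k\ge1}2^{-k\alpha}\sum_{i\in\mathcal I_k}\phi(2^kx_1-i)\,e_1.$$
The bumps have disjoint supports and uniformly bounded Hölder norms of order $\alpha$, so their sum has a finite Hölder norm of that order. If $\alpha=s$, interpolation between $L^2$ and $H^m$ bounds the $H^s$ norm of the $k$th block by $O(k^{-3/2})$, which is summable. Thus $\|f\|_\alpha<\infty$.

Given $n$, write $L=2^k$. In $\sigma$, set to zero the weights of all differences whose grid index $i_1$ lies outside $\mathcal I_k$. The bound (16) and Step 3 remain valid.

The new image $f_*\sigma$ is the measure of Step 4 multiplied by the fraction of $\Gamma$ retained. For large $n$, this fraction has mean $|\mathcal I_k|/L\gtrsim k^{-3}$. By Jensen's inequality, its mean square is $\gtrsim k^{-6}\gtrsim(\log n)^{-6}$. The lower bounds of Step 4 hold surely, so (ii) follows. ∎

**Remark 8.** If $P$ has a bounded density, then (1) forces $b\le s/d$. This is classical (see Novak, 1988), and we recall the argument. Take $\rho=c_1n^{-1/d}$, with $c_1\le1$ so small that $\bigcup_iB(x_i,3\rho)$ has $P$-measure at most $1/2$. Let $E=\bigcup_iB(x_i,2\rho)$ and $F=\chi\,(1-\eta_{1/\rho}*1_E)$. Then $F$ vanishes at every $x_i$, while $P(F)\ge1/2$ and $\|F\|_{H^s}\lesssim\rho^{-s}$. Hence $\|\hat P-P\|_{-s}\gtrsim n^{-s/d}$.
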